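\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Pairs of Harmless Mutants in the Chemostat]{On the Loss of Tracking to Pairs of Harmless Mutants\\ in the Periodic Chemostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mazenc, Malisoff and De Leenheer designed a dilution rate that makes a single Monod species track a prescribed sinusoid from every positive initial state. We study their undisturbed chemostat when it also contains mutants, meaning Monod species whose parameters are sufficiently close to those of the resident. We show that a single mutant that declines when rare is washed out from any initial level. However, for all admissible parameters of the resident, two such mutants can together drive the resident to extinction. In biological terms, testing contaminants one at a time cannot certify the reactor. We also give an asymptotically sharp condition for global tracking with any number of mutants. It holds if each mutant, when rare, declines at a rate exceeding a certain multiple of the fourth power of its relative change in half-saturation constant.
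\end{abstract}

\maketitle

\section{Introduction}

A chemostat that runs for a long time rarely remains a pure culture, because variants of the cultivated strain arise or enter from outside. With a nutrient $S$, a resident species $x$ and additional species $y_1,\dots,y_n$, the model is
\begin{equation}\label{model}
\left\{\begin{array}{rcl}
\dot S&=&D(t)(1-S)-\mu(S)x-\sum_{i=1}^n\nu_i(S)y_i\\[.3em]
\dot x&=&x(\mu(S)-D(t))\\[.3em]
\dot y_i&=&y_i(\nu_i(S)-D(t)),\qquad i=1,\dots,n.
\end{array}\right.
\end{equation}
Here $D$ is the dilution rate, and the input concentration and the yields have been scaled to one. All growth rates are Monod functions with positive parameters:
\[
\mu(S)=\frac{mS}{a+S},\qquad \nu_i(S)=\frac{m_iS}{a_i+S}.
\]

For $m>4a+1$, Mazenc, Malisoff and De Leenheer \cite{MMD} constructed a periodic $D$ for which the resident, when alone, converges from every positive state to
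\begin{equation}\label{sinus}
(S_r(t),x_r(t))=\left(\tfrac12-\tfrac14\cos t,\ \tfrac12+\tfrac14\cos t\right).
\end{equation}
They proved that this persists in \eqref{model} if each $\nu_i(1)$ is below a lower bound for $D$. Such species would die out even with no competitor. A close relative of the resident never satisfies this hypothesis, and it can only be removed by competition. This suggests two problems.

\begin{itemize}
\item[]{\bf Biological Problem 1.} Suppose that the resident eliminates each additional species in one-to-one competition, whatever the initial levels. Decide whether it must eliminate all of them when they are present together.
\smallskip
\item[]{\bf Biological Problem 2.} Find how large a disadvantage each additional species must have for tracking to be guaranteed in every mixture.
\end{itemize}

We solve both problems for species close to the resident. For the trajectory \eqref{sinus}, the answer to the first is no. The answer to the second is a fourth-power law, whose best constant is given by a $2\times2$ matrix computed from the reference trajectory.

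Section \ref{review} compares our results with earlier work. Sections \ref{ref} and \ref{defs} contain the definitions. The theorems are stated in Section \ref{thms}, discussed in Section \ref{disc}, and proved in Sections \ref{pf1} and \ref{pf2}. Section \ref{other} shows that other reference trajectories can behave differently, and Section \ref{concl} concludes.

\section{Review of the Literature and Comparison with Our Results}\label{review}

For constant $D$, Problem 1 has an affirmative answer, since the competitive exclusion principle ranks species by their break-even concentrations \cite{SW}. For periodic $D$, two species can coexist \cite{BHW}, sometimes on many periodic orbits \cite{GR}. Wolkowicz and Zhao \cite{WZ} gave sufficient conditions for exclusion and for persistence of $n$ species, and Faria \cite{F} gave sufficient conditions for exclusion and for positive periodic solutions in models with delays. Those results allow general growth functions. We treat only Monod species near the resident, and in that class we obtain a sufficient condition together with a matching converse.

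The closest phenomenon we know of is due to Manhart and Shakhnovich \cite{MS}. In a serial batch model whose strains differ in lag time, growth rate and yield, they showed that the winner of all pairwise contests can lose in a mixture. Competitor-mediated coexistence has also been observed numerically in self-cycling fermentation \cite{SMW}. Model \eqref{model} has no lags, and its yields have no effect on the outcome. To our knowledge, neither the failure of pairwise testing in \eqref{model} nor the margin that prevents it has been established before.

Several of our tools come from elsewhere. Expanding the dynamics of similar strains in moments of their trait distribution is an idea from adaptive dynamics \cite{MGJM}; see \cite{DG} for higher order degeneracies and \cite{CG} for fluctuating environments. Logarithmic Lyapunov functions are standard for replicator equations \cite{HS}. The sign-counting arguments in Section \ref{pf2} belong to the theory of oscillation kernels \cite{GK}.

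\section{Reference Trajectories and Mutants}\label{ref}

Following \cite{MMD}, we prescribe the motion of the resident and deduce the dilution rate. A \emph{reference trajectory} is a $2\pi$-periodic $C^1$ pair $(S_r,x_r)$ with $0<S_r<1$ and $x_r=1-S_r$, such that
\[
D(t):=\mu(S_r(t))-\dot x_r(t)/x_r(t)
\]
is positive. This holds for \eqref{sinus} when $m>4a+1$. We write $\av{\cdot}$ for the mean over a period, so $\av D=\av{\mu(S_r)}$.

We describe species $i$ by its \emph{trait} $\beta_i$ and its \emph{loss rate} $\ell_i$:
\[
\beta_i=1-a/a_i,\qquad \ell_i=\av D-\av{\nu_i(S_r)}.
\]
These are smooth coordinates for $(m_i,a_i)$, and the resident is at the origin. The number $\ell_i$ is the exponential rate at which species $i$ declines when it is rare and the resident follows the reference. We call species $i$ an \emph{$\eps$-mutant} if $|\beta_i|\le\eps$ and $0<\ell_i\le\eps$.

Put $u=S/(a+S)$, $u_r=S_r/(a+S_r)$ and $u_*=\av{u_r^2}/\av{u_r}$. Then
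\[
\nu_i=(\av D-\ell_i)\,\frac{u/(1-\beta_iu)}{\av{u_r/(1-\beta_iu_r)}}.
\]
Taylor's formula gives, uniformly on $S\ge0$ together with two derivatives,
\begin{equation}\label{taylor}
\varphi_i:=\nu_i-\mu=\beta_if_1+\beta_i^2f_2+O(|\beta_i|^3+\ell_i),
\end{equation}
where
\[
f_1=mu(u-u_*),\qquad f_2=mu\left(u^2-u_*u+u_*^2-\av{u_r^3}/\av{u_r}\right).
\]
Both $f_j(S_r)$ have mean zero, so the functions $g_j(t)=\int_0^tf_j(S_r)$ are periodic.

\section{Definitions and Statement of Stability Problem}\label{defs}

\begin{definition}
A collection of additional species is \emph{harmless} if the solution $(S_r,x_r,0)$ of \eqref{model} is locally exponentially stable and attracts every solution with $S(0)>0$, $x(0)>0$ and all $y_i(0)\ge0$.
\end{definition}

Our problem is to decide which collections of $\eps$-mutants are harmless. The answer uses the following constants. Let $\gamma=x_r\mu'(S_r)>0$, and let $h_1,h_2$ be the unique periodic solutions of
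\begin{equation}\label{h}
\dot h_1+\gamma h_1=f_1(S_r),\qquad \dot h_2+\gamma h_2=f_2(S_r)+g_1f_1(S_r).
\end{equation}
Define a $2\times2$ matrix $B$ and, if $B_{11}\neq0$, a number $c_*$ by
\begin{equation}\label{B}
B_{jl}=\av{x_rf_j'(S_r)h_l},\qquad c_*=-\frac{\det B}{B_{11}}.
\end{equation}
They depend only on the resident and the reference. We call $(i,j)$ an \emph{opposite pair} if $\beta_i<0<\beta_j$, and we then set
\[
\kappa_{ij}=\frac{\beta_j\ell_i+|\beta_i|\ell_j}{(\beta_j+|\beta_i|)\,\beta_i^2\beta_j^2}.
\]
Finally, $X=x+\sum_iy_i$ denotes the total biomass.

\section{Statement of Theorems}\label{thms}

\begin{theorem}\label{T1}
Fix $m$, $a$, a reference trajectory with $B_{11}\ne0$, and $\eta\in(0,1/2)$. There is $\eps_0>0$ such that the following hold for all $\eps\in(0,\eps_0]$, all $n$, and all collections of $n$ $\eps$-mutants.
\begin{enumerate}
\item[(a)] If $B_{11}>0$ and $\kappa_{ij}\ge c_*+\eta$ for every opposite pair, then the collection is harmless.
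\item[(b)] If $B_{11}>0$, $c_*>0$, and $\kappa_{ij}\le(1-2\eta)c_*$ for some opposite pair, then the collection is not harmless. In fact, $x(t)\to0$ exponentially whenever $i$ and $j$ are the only mutants present and, at $t=0$,
\begin{equation}\label{init}
S\le\frac1\eta,\qquad \eta\le X\le\frac1\eta,\qquad
\left|\ln\frac{|\beta_i|y_i}{\beta_jy_j}\right|\le\eps,\qquad
\frac{y_i+y_j}{X}\ge\frac{\kappa_{ij}}{c_*}+\eta .
\end{equation}
\item[(c)] If $B_{11}<0$ and $\ell_i\le|B_{11}|\beta_i^2/4$, then mutant $i$ alone is not harmless.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
For the trajectory \eqref{sinus}, we have $B_{11}>0$ and $c_*>0$ for all $a>0$ and all $m>4a+1$.
\end{theorem}

\begin{corollary}\label{cor}
Consider \eqref{sinus} with any $a>0$ and $m>4a+1$. Each of the following holds for all sufficiently small $\eps$.
\begin{enumerate}
\item[(i)] Every collection of $\eps$-mutants with no opposite pair is harmless. In particular, every single $\eps$-mutant is harmless.
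\item[(ii)] Given $\kappa>c_*$, every collection of $\eps$-mutants with $\ell_i\ge\kappa\beta_i^4$ for all $i$ is harmless.
\item[(iii)] Given $0<\kappa<c_*$ and $Q_0\in(\kappa/c_*,1)$, take the two mutants with traits $\pm\eps$ and loss rate $\kappa\eps^4$. If they are added in equal amounts to the state $(S_r(0),x_r(0))$ so as to form a fraction $Q_0$ of the biomass, then $x(t)\to0$.
\end{enumerate}
\end{corollary}

The corollary follows from the two theorems. Indeed, if $\ell_i\ge\kappa\beta_i^4$ and $\ell_j\ge\kappa\beta_j^4$, then $\kappa_{ij}\ge\kappa(\beta_i^2-|\beta_i|\beta_j+\beta_j^2)/(|\beta_i|\beta_j)\ge\kappa$, with equality throughout for the pair in (iii).

\section{Discussion of the Theorems}\label{disc}

\begin{remark}
Parts (i) and (iii) of the corollary answer Problem 1. Since $\kappa$ can be taken small, the fatal inoculum can be any prescribed positive fraction of the biomass. Parts (ii) and (iii) answer Problem 2 and show that neither the exponent $4$ nor the constant $c_*$ can be improved. By Theorem \ref{T1}, larger groups of mutants are no more dangerous than pairs, up to the tolerance $\eta$.
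\end{remark}

\begin{remark}
Informally, the mechanism is as follows. When $B_{11}>0$, a mutant with trait $\beta$ changes the nutrient oscillation to its own disadvantage, at a cost of order $\beta^2$. In a balanced opposite pair, these changes cancel. The two mutants still gain and lose ground in turn during each period, and this produces the term $g_1f_1$ in \eqref{h}. When $c_*>0$, the remaining distortion of the oscillation favors the pair at order $\beta^4$.
\end{remark}

\begin{remark}
The results are global in the state and local in the parameters of the mutants. We do not estimate $\eps_0$, and the extinction rate that we obtain in (iii) is only of order $\eps^4$. We also do not treat the disturbances of the dilution rate and input concentration considered in \cite{MMD}.
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{pf1}

In this section, $K$ and the constants in $O(\cdot)$ depend only on $m$, $a$, $\eta$ and the reference. The value of $K$ may change from line to line. We discard all mutants with $y_i(0)=0$.

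\subsection*{Step 1: Normalization}
Let $\theta_1=B_{21}/B_{11}$ and $\theta_2=(B_{21}-B_{12})/B_{11}$. In this section only, we replace
\[
\beta_i\ \text{ by }\ \beta_i+\theta_1\beta_i^2,\qquad f_2\ \text{ by }\ f_2-\theta_1f_1,\qquad g_1\ \text{ by }\ g_1+\theta_2 .
\]
Then \eqref{taylor} still holds, and $h_2$ becomes $h_2-(B_{12}/B_{11})h_1$. Hence $B$ becomes $\operatorname{diag}(B_{11},-c_*)$. The numbers $\beta_i$ and $\kappa_{ij}$ change by factors $1+O(\eps)$. After halving $\eta$, we may therefore keep the hypotheses, with $|\beta_i|\le2\eps$, with $K\eps$ in place of $\eps$ in \eqref{init}, and with $1/3$ in place of $1/4$ in (c).

\subsection*{Step 2: The total biomass}
Let $z=S+X$, $\zeta=|z-1|$ and $\delta=\ln(X/x_r)$. Since $\dot z=D(1-z)$, the function $\zeta$ decreases exponentially. Also,
\begin{equation}\label{delta}
\dot\delta=\mu(S)-\mu(S_r)+\sum_i\frac{y_i}X\varphi_i(S),\qquad S-S_r=z-1-x_r(e^\delta-1).
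\end{equation}
Once $\zeta\le\eps$, we have $S\le2$, and the mean value theorem gives, almost everywhere,
\begin{equation}\label{absd}
\frac{d}{dt}|\delta|\le-\frac1K\min\{1,|\delta|\}+K\Big(\zeta+\eps\sum_i\frac{y_i}{X}\Big).
\end{equation}
Hence there is $t_0$ such that $\zeta\le\eps$ and $|\delta|\le K\eps$ for all $t\ge t_0$. Since $\dot\delta$ is bounded, we can take $t_0=O(\ln(1/\eps))$ under the first two conditions in \eqref{init}.

\subsection*{Step 3: Averaging}
Define
\[
G_i(t)=\theta_2\beta_i+\int_0^t(\varphi_i(S_r)+\ell_i),\qquad v_i=\frac{y_i}xe^{-G_i},\qquad
p_i=\frac{v_i}{1+\sum_kv_k},\qquad \hat p_i=\frac{v_i}{\sum_kv_k}.
\]
Each $G_i$ is periodic, and $G_i=\beta_ig_1+O(\beta_i^2+\ell_i)$. Moreover,
\begin{equation}\label{r}
r_i:=\dot v_i/v_i=-\ell_i+\varphi_i(S)-\varphi_i(S_r)=O(\eps).
\end{equation}
For nonnegative weights $\omega_i$ with sum at most one, put
\[
M_j(\omega)=\sum_i\omega_i\beta_i^j,\qquad L(\omega)=\sum_i\omega_i\ell_i,\qquad
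\|\omega\|^2=M_1(\omega)^2+M_2(\omega)^2+L(\omega).
\]

\begin{lemma}\label{avg}
Let $\omega$ be $p$, $\hat p$, or a constant probability vector. Then for all $t\ge t_0$,
\begin{multline*}
\left|\int_{t_0}^t\Big(\sum_i\omega_ir_i+L(\omega)+B_{11}M_1(\omega)M_1(p)-c_*M_2(\omega)M_2(p)\Big)\right|\\
\le K\sqrt\eps\left(1+\int_{t_0}^t\big(\|\omega\|^2+\|p\|^2\big)\right).
\end{multline*}
\end{lemma}

\begin{proof}
Let $N=\|\omega\|+\|p\|=O(\sqrt\eps)$. Either $\dot\omega=0$ or $\dot\omega_i=\omega_i(r_i-\sum_k\omega_kr_k)$. Therefore
\begin{equation}\label{slow}
\sum_i\omega_i(|\beta_i|^3+\ell_i)=O(\sqrt\eps N),\qquad \frac d{dt}M_j(\omega)=O\big(\eps(N+|\delta|+\zeta)\big),
\end{equation}
and the same holds for $p$. The fractions $y_i/X$ equal $p_ie^{G_i}$ times a common factor $1+O(\eps)$, and
\[
e^{G_i}\varphi_i=\beta_if_1+\beta_i^2(f_2+g_1f_1)+O(|\beta_i|^3+\ell_i).
\]
Since $S-S_r=-x_r\delta+O(\eps|\delta|+\zeta)$, equation \eqref{delta} becomes
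\[
\dot\delta=-\gamma\delta+M_1(p)f_1(S_r)+M_2(p)\big(f_2(S_r)+g_1f_1(S_r)\big)+O(\sqrt\eps N+\eps|\delta|+\zeta).
\]
By \eqref{h} and \eqref{slow}, the error $E=\delta-M_1(p)h_1-M_2(p)h_2$ satisfies
\[
\dot E=-\gamma E+O(\sqrt\eps N+\eps|E|+\zeta).
\]
Thus $\frac d{dt}E^2\le-E^2/K+K(\eps N^2+\zeta^2)$. As $E(t_0)=O(\eps)$, we get
\begin{equation}\label{E}
\int_{t_0}^t(E^2+\zeta^2)\le K\eps\Big(1+\int_{t_0}^tN^2\Big).
\end{equation}

Next, $\sum_i\omega_i\varphi_i=M_1(\omega)f_1+M_2(\omega)f_2+O(\sqrt\eps N)$ in $C^2$. Hence \eqref{r} gives
\[
\sum_i\omega_ir_i+L(\omega)=-\sum_{j,l}M_j(\omega)M_l(p)\,x_rf_j'(S_r)h_l+O\big(\sqrt\eps N^2+N|E|+N\zeta\big).
\]
Each function $x_rf_j'(S_r)h_l-B_{jl}$ has a periodic primitive. Integrating by parts, we may replace $x_rf_j'(S_r)h_l$ by $B_{jl}$. The boundary terms are $O(\eps^2)$, and by \eqref{slow} the new integrand is covered by the remainder just displayed. The Cauchy--Schwarz inequality and \eqref{E} bound the integral of that remainder as claimed.
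\end{proof}

\subsection*{Step 4: Proof of (a)}
We have $\frac d{dt}\ln(1+\sum_iv_i)=\sum_ip_ir_i$, and this logarithm is nonnegative. Lemma \ref{avg} with $\omega=p$ shows that the integrals over $[t_0,t]$ of
\[
\Delta:=L(p)+B_{11}M_1(p)^2-c_*M_2(p)^2-K\sqrt\eps\,\|p\|^2
\]
are bounded above. We claim that $\Delta\ge L(p)/K$ for small $\eps$. This is clear if $c_*\le-\eta/2$, so assume $\kappa:=c_*+\eta>\eta/2$.

For an opposite pair, let $\pi^{ij}$ be the probability vector supported on $\{i,j\}$ with $M_1(\pi^{ij})=0$. Then
\begin{equation}\label{pi}
M_2(\pi^{ij})=|\beta_i|\beta_j,\qquad L(\pi^{ij})=\kappa_{ij}M_2(\pi^{ij})^2.
\end{equation}
Form $p'\le p$ by deleting the weights with $\beta_i=0$ and scaling down those on one side of $0$ until $M_1(p')=0$. Then $0\le M_2(p)-M_2(p')\le2\eps|M_1(p)|$. If $p'\ne0$, then
\[
p'=\sum_{\beta_i<0<\beta_j}\lambda_{ij}\pi^{ij},\qquad\text{where}\quad
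\lambda_{ij}=\frac{p_i'p_j'(\beta_j-\beta_i)}{\sum_{\beta_k>0}p_k'\beta_k}\quad\text{and}\quad\sum\lambda_{ij}\le1.
\]
By \eqref{pi} and the Cauchy--Schwarz inequality, $L(p)\ge L(p')\ge\kappa M_2(p')^2$. Hence
\[
M_2(p)^2\le(1+\eps)L(p)/\kappa+8\eps M_1(p)^2,
\]
which proves the claim because $c_*=\kappa-\eta$.

It follows that $L(p)$ is integrable on $[t_0,\infty)$. It is nonnegative and has a bounded derivative, so it tends to $0$. Thus every $y_i/x\to0$, and \eqref{absd} gives $\delta\to0$. This proves attraction. In the variables $z-1$, $y_i$ and $\ln(x/x_r)$, the linearization at the reference is triangular, with Floquet exponents $-\av D$, $-\ell_i$ and $-\av\gamma$. This proves local exponential stability.

\subsection*{Step 5: Proof of (b)}
Write $\pi=\pi^{ij}$, $\kappa=\kappa_{ij}$, $\vartheta=|\beta_i|\beta_j$, $\bar\beta=M_1(\hat p)$ and $Q=p_i+p_j$, so that $p=Q\hat p$. By \eqref{pi}, both loss rates are at most $2\eps\kappa\vartheta(\beta_j-\beta_i)$. Therefore
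\[
M_2(\hat p)=\vartheta+(\beta_i+\beta_j)\bar\beta,\qquad
L(\hat p)=\kappa\vartheta^2+\bar\beta\,\frac{\ell_j-\ell_i}{\beta_j-\beta_i}=\kappa\vartheta^2+O(\eps\vartheta|\bar\beta|).
\]
In particular, $\|\pi\|^2$, $\|\hat p\|^2$ and $\|p\|^2$ are $O(\vartheta^2+\bar\beta^2)$. Consider
\[
V=2\pi_i\ln\frac{v_i}{\pi_i}+2\pi_j\ln\frac{v_j}{\pi_j}-\ln(v_i+v_j).
\]
Concavity of the logarithm gives
\begin{equation}\label{VQ}
V\le\ln(v_i+v_j)=\ln\frac Q{1-Q}.
\end{equation}
Since $\dot V=\sum_k(2\pi_k-\hat p_k)r_k$, Lemma \ref{avg} with $\omega=\pi$ and $\omega=\hat p$ yields
\begin{equation}\label{Vgrow}
V(t)\ge V(t_0)-K\sqrt\eps+\int_{t_0}^t\Big[(c_*Q-\kappa-K\sqrt\eps)\vartheta^2+(B_{11}Q-K\sqrt\eps)\bar\beta^2\Big].
\end{equation}

Let $Q_0$ be the initial value of $(y_i+y_j)/X$. By \eqref{r}, the functions $\ln v_i$ and $\ln v_j$ change by $O(\eps\ln(1/\eps))$ on $[0,t_0]$. So \eqref{init} gives $V(t_0)=\ln(Q_0/(1-Q_0))+O(\sqrt\eps)$. As long as $Q\ge\kappa/c_*+\eta/2$, the integrand in \eqref{Vgrow} is at least $c_*\eta\vartheta^2/4$. Then \eqref{VQ} gives $Q\ge Q_0-K\sqrt\eps>\kappa/c_*+\eta/2$. By continuity, this holds for all $t\ge t_0$. Hence $V$ grows at least linearly, and $(y_i+y_j)/x$ grows exponentially. Since $X$ is bounded, (b) follows.

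\subsection*{Step 6: Proof of (c)}
Start with mutant $i$ only, and with $S(0)=X(0)=1$ and $y_i(0)=2x(0)$. Lemma \ref{avg} with $\omega_i=1$ gives
\[
\ln v_i(t)\ge\ln2-K\sqrt\eps+\beta_i^2\int_{t_0}^t\big(|B_{11}|(p_i-\tfrac13)-K\sqrt\eps\big).
\]
As in Step 5, $p_i$ stays above $1/2$ and $x\to0$. This completes the proof. \qed

\section{Proof of Theorem \ref{T2}}\label{pf2}

We return to the original $f_2$ and $g_1$. From now on, $u$, $f_1$ and $f_2$ are evaluated along $S_r$.

\subsection*{Step 1: A covariance formula}
This step uses only that $S_r$ is even and $\dot S_r>0$ on $(0,\pi)$. Then $\gamma$ is even and the $g_j$ are odd. Since $f_1$ changes sign once on $(0,\pi)$, from negative to positive, $g_1$ is negative there and has simple zeros at the endpoints.

Let $\partial=\gamma^{-1}d/dt$, and let $\Gamma$ be the inverse of $1-\partial^2$ on $[0,\pi]$ with zero boundary values. It is self-adjoint in $L^2(\gamma\,dt)$ and has a positive kernel. For continuous $R$, we have $R>0$ at each positive local maximum of $\Gamma R$, and $R<0$ at each negative local minimum. This gives the following rule.
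\begin{itemize}
\item[(S)] Every alternating sequence of signs taken by $\Gamma R$ on $(0,\pi)$ is also taken by $R$, in the same order.
\end{itemize}

Equations \eqref{h} read $\partial h_l+h_l=\partial E_l$, with $E_1=g_1$ and $E_2=g_2+g_1^2/2$. Mark even and odd parts by superscripts, and put $H_l=E_l^o-h_l^o$. Then $H_l$ vanishes at $0$ and $\pi$, and
\[
h_l^e=\partial H_l,\qquad (1-\partial^2)H_l=E_l^o-\partial E_l^e.
\]
Therefore
\[
H_1=\Gamma g_1,\qquad H_2=\Gamma(g_1\Psi),\qquad\text{where}\quad \Psi=\frac{g_2}{g_1}-\frac{f_1}\gamma .
\]
Write $x_rf_j'(S_r)=\gamma\rho_j$. Then $\rho_1=2u-u_*$ and $\partial\rho_2=(3u-u_*)\partial\rho_1$. With $W_j=\Gamma\partial\rho_j$, integration by parts and self-adjointness give
\[
B_{j1}=\frac1\pi\int_0^\pi W_j|g_1|\gamma\,dt,\qquad B_{j2}=\frac1\pi\int_0^\pi W_j|g_1|\Psi\gamma\,dt .
\]
Since $\partial\rho_1>0$ on $(0,\pi)$, we have $W_1>0$ there, and so $B_{11}>0$. Let $U=W_2/W_1$, and let $P$ be the probability measure proportional to $W_1|g_1|\gamma\,dt$. Then
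\begin{equation}\label{cov}
c_*=-B_{11}\Cov_P(U,\Psi).
\end{equation}
For each constant $c$, we have $W_2-cW_1=\Gamma[(3u-u_*-c)\partial\rho_1]$. Hence $U$ is bounded and nonconstant, and by (S) it is nondecreasing.

It would now suffice for $\Psi$ to be decreasing. We instead compare $\Psi$ with a simpler function, which will cover all values of $m$ and $a$.

\subsection*{Step 2: A change of time}
For \eqref{sinus}, put
\[
\alpha=4a+2,\qquad s=\sqrt{\alpha^2-1},\qquad k=\frac{\alpha-2}{s^2},\qquad b=\frac{2\alpha+1}{\alpha+2}\in\left(\tfrac54,2\right).
\]
Define $\theta\in[0,\pi]$, $C$ and $w$ by
\[
C=\cos\theta=\frac{\alpha\cos t-1}{\alpha-\cos t},\qquad w=b+C.
\]
Direct substitution gives, for a constant $\lambda>0$,
\begin{equation}\label{kepler}
dt=\frac{s\,d\theta}{\alpha+C},\qquad 1-u=k(\alpha+C),\qquad x_r=\frac{(1+a)w}{\alpha+C},\qquad \gamma\,dt=\lambda w\,d\theta .
\end{equation}
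Let $F=w+b^2/w$. The next lemma is proved in the appendix.

\begin{lemma}\label{calc}
The function $\varrho=|g_1|/\sin\theta$ is bounded and increasing in $t$. There is $K_1>0$ such that $\Psi+K_1F$ is strictly decreasing in $t$.
\end{lemma}

Consequently $\Cov_P(U,\Psi)<-K_1\Cov_P(U,F)$. By \eqref{cov}, it remains to prove that $\Cov_P(U,F)\ge0$.

\subsection*{Step 3: A simpler measure}
Let $P_0$ be the probability measure proportional to $W_1w\sin\theta\,d\theta$. We first show that
\begin{equation}\label{key}
\Cov_{P_0}(U,F)\ge0 .
\end{equation}
For a function $Y$, put $I_j(Y)=\frac2\pi\int_0^\pi Yw^j\sin\theta\,d\theta$. Take $Y=W_2-cW_1$, where $c$ is the $P_0$-mean of $U$. Then $I_1(Y)=0$. Also $I_2(Y)<0$, because it is a positive multiple of $\Cov_{P_0}(U,w)$. Inequality \eqref{key} says that $b^2I_0(Y)+I_2(Y)\ge0$.

Let $\mathsf E$ denote the mean for $\frac2\pi\sin^2\theta\,d\theta$. The odd moments of $C$ vanish, $\mathsf EC^2=1/4$ and $\mathsf EC^4=1/8$. Set
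\[
\psi=w+b-\frac1b,\qquad c_1=\frac{4b^3+3b}{8b^2-3},\qquad Y_0=(c_1\psi-w^2)\sin\theta .
\]
Since $b^2>3/2$, we have $c_1<b$, and the moments give
\[
I_1(Y_0)=0,\quad I_2(Y_0)=-\frac{24b^4-20b^2+3}{8(8b^2-3)}<0,\quad
b^2I_0(Y_0)+I_2(Y_0)=\frac{2b^2-3}{8(8b^2-3)}>0 .
\]
Choose $c_2>0$ so that $Z=c_2Y-Y_0$ has $I_1(Z)=I_2(Z)=0$. It suffices to prove that $I_0(Z)\ge0$.

Using \eqref{kepler}, one computes
\begin{equation}\label{poly}
\begin{aligned}
(1-\partial^2)(\psi\sin\theta)&=\frac{\sin\theta}w\left(w\psi+2\lambda^{-2}\right),\\
(1-\partial^2)(w^2\sin\theta)&=\frac{\sin\theta}w\left(w^3+\lambda^{-2}(6w-5b)\right).
\end{aligned}
\end{equation}
Moreover, $(1-\partial^2)Y$ is $w^{-1}\sin\theta$ times an affine function of $w$. Hence
\[
(1-\partial^2)Z=\frac{\sin\theta}{w}R(w),\qquad R(w)=w^3-c_1w^2+(\text{affine in }w).
\]
In particular $Z\not\equiv0$. As $I_1(Z)=I_2(Z)=0$, the function $Z$ changes sign at least twice. By (S), the cubic $R$ has two roots in $(b-1,b+1)$. Its third root is then real, and there are two cases.

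\smallskip\noindent\emph{Case 1: the third root is less than $b-1$.} Then $R$ has the sign pattern $+,-,+$ on $(b-1,b+1)$. By (S), so does $Z$. If its sign changes occur at $w_1$ and $w_2$, then
\[
0\le I_0\big((w-w_1)(w-w_2)Z\big)=w_1w_2I_0(Z).
\]

\noindent\emph{Case 2: all roots are at least $b-1$.} In the variable $o=1+C=w-(b-1)$, the roots are nonnegative, with sum $c_1-3(b-1)<3-2b<1/2$. Therefore $R\ge o^3-o^2/2-1/216$. The first four moments of $o$ are $1$, $5/4$, $7/4$ and $21/8$, so $\mathsf ER>0$ and $\mathsf E[oR]>0$. Since $\psi-o$ is a positive constant, $\mathsf E[\psi R]>0$. On the other hand, self-adjointness and \eqref{poly} give
\[
\mathsf E[\psi R]=I_2(Z)+(b-1/b)I_1(Z)+2\lambda^{-2}I_0(Z)=2\lambda^{-2}I_0(Z).
\]
Thus $I_0(Z)\ge0$ in both cases, and \eqref{key} holds.

\subsection*{Step 4: Return to $P$}
We use the FKG inequality in the following form \cite{KR}. If a probability density $\Omega$ on a rectangle satisfies $\Omega(\mathbf t\vee\mathbf t')\Omega(\mathbf t\wedge\mathbf t')\ge\Omega(\mathbf t)\Omega(\mathbf t')$, then any two bounded functions that are nondecreasing in each variable have nonnegative covariance.

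The kernel $(y-x)_+$ has this lattice property. The property is preserved by products, by nondecreasing changes of each variable, and by factors depending on one variable. It therefore holds for the probability measure $\Omega$ proportional to
\[
\big(U(t_2)-U(t_1)\big)_+\big(w(t_1)-w(t_2)\big)_+\,dP_0(t_1)\,dP_0(t_2).
\]
Let $\Xi=b^2/(w(t_1)w(t_2))-1$, so that $F(t_2)-F(t_1)=(w(t_1)-w(t_2))\Xi$. Since $P$ is proportional to $\varrho P_0$, the covariances of $U$ and $F$ under $P_0$ and $P$ are positive multiples of
\[
\int\Xi\,d\Omega\qquad\text{and}\qquad\int\Xi\,\varrho(t_1)\varrho(t_2)\,d\Omega,
\]
respectively. The first integral is nonnegative by \eqref{key}. Both $\Xi$ and $\varrho(t_1)\varrho(t_2)$ increase in each variable, so the second is nonnegative by the FKG inequality. This completes the proof. \qed

\section{Other Reference Trajectories}\label{other}

The design in \cite{MMD} extends to references with $|\dot x_r|\le x_r\le3/4$. The other sign combinations in Theorem \ref{T1} also occur in that class.

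\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] Fix $m,a>0$ and $S_0\in(0,1)$ with $2S_0^2+3aS_0\ne a$. For $S_r=S_0-A\cos t$ with small $A>0$, we have $B_{11}>0$, and $c_*$ has the sign of $2S_0^2+3aS_0-a$.
\item[(ii)] Fix $m>1$, and let $1/S_r=2+A(\cos t-\sin2t)$ with small fixed $A>0$. Then $B_{11}<0$ for all sufficiently small $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Step 1 of Section \ref{pf2} applies. Let $u_0$ and $u_0'$ be the value and derivative of $S/(a+S)$ at $S_0$. As $A\to0$,
\[
f_1=-mu_0u_0'A\cos t+O(A^2),\qquad f_2-u_*f_1=\tfrac12mu_0(u_0'A)^2\cos2t+O(A^3).
\]
Both remainders have mean zero on $[0,\pi]$. Hence $(\Psi-u_*)/A$ converges uniformly to
\[
\left(\frac{u_0}{1-S_0}-\frac{u_0'}2\right)\cos t=\frac{2S_0^2+3aS_0-a}{2(1-S_0)(a+S_0)^2}\,\cos t .
\]
In the limit $\gamma$ is constant, so $\sin t$ and $\sin2t$ are eigenfunctions of $\Gamma$. Thus $(U-3u_0+u_*)/A$ converges boundedly to a negative multiple of $\cos t$, and the density of $P$ converges to $\frac2\pi\sin^2t$. Now apply \eqref{cov}.

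(ii) Let $r=1/S_r$, $\hat\gamma=r^2-r$ and $I=A(\sin t+\frac12\cos2t)$, so that $\dot I=r-2$. Up to errors $O(a^2)$, we have $1-u=ar$, $\gamma=ma\hat\gamma$ and $f_1=-ma\dot I$. From \eqref{h} and $\av{\gamma h_1}=0$, we get $h_1=-ma(I-\av{\hat\gamma I}/\av{\hat\gamma})+O(a^2)$. Therefore
\[
B_{11}=-2\av{(1-u)\gamma h_1}=2m^2a^3\left[\av{r\hat\gamma I}-\frac{\av{r\hat\gamma}\av{\hat\gamma I}}{\av{\hat\gamma}}\right]+O(a^4).
\]
We have $\av I=\av{(r-2)I}=0$ and $\av{(r-2)^2I}=-3A^3/8$. Expanding at $r=2$ shows that the bracket is $-9A^3/8+O(A^4)$.
\end{proof}

For example, $a=1$ and $S_0=0.27$ give $c_*<0$ at small amplitude. For such a reference, every collection of $\eps$-mutants is harmless when $\eps$ is small. For the reference in (ii), a single mutant that declines when rare can eliminate the resident.

\section{Conclusions}\label{concl}

We studied open-loop tracking in a chemostat containing Monod mutants close to the resident. For the sinusoid of \cite{MMD}, each mutant that declines when rare is harmless on its own, while two of them can eliminate the resident. Loss rates of at least $\kappa\beta_i^4$ protect against all mixtures of sufficiently close mutants if $\kappa>c_*$, and fail to do so if $\kappa<c_*$. Other waveforms can remove the danger or allow a single mutant to succeed. We leave open the corresponding question for competitors far from the resident.

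\section*{Appendix}

We prove Lemma \ref{calc}. Primes on functions of $C$ denote $d/dC$. Put
\[
\tau=\frac1\alpha\in\left(0,\tfrac12\right),\qquad q=\alpha-s=\frac1{\alpha+s},\qquad C_0=\frac1k-\alpha=2+\frac{3\tau}{1-2\tau},\qquad \xi=\frac1q+C.
\]
Then $u=k(C_0-C)$. Since $s-1\ge\alpha/3$, both $q$ and $1/\xi$ are at most $3\tau/4$. By \eqref{kepler}, $\av{1-u}=ks$ and $\av{(1-u)^2}=k^2s\alpha$, so
\begin{equation}\label{ustar}
1-u_*=\frac{ksC_0}{C_0+q}.
\end{equation}

\emph{The function $g_1$.} Expand $f_1$ in powers of $1-u$, integrate using \eqref{kepler}, and use $g_1(\pi)=0$. This gives
\begin{equation}\label{g1}
-g_1=mk^2s\sin\theta\left(\frac{2K_0}T-1\right),\qquad T=\frac{2\sin\theta}{\theta-t},\qquad K_0=\frac{C_0(\alpha+C_0)}{C_0+q}.
\end{equation}
Differentiation shows that $\theta-t=2\arctan(\sin\theta/\xi)$. Hence $T=\xi\Phi(\sigma)$, where
\[
\sigma=\frac{1-C^2}{\xi^2},\qquad \frac1{\Phi(\sigma)}=\int_0^1\frac{dy}{1+\sigma y^2}.
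\]
Two applications of Chebyshev's integral inequality give $\int_0^1y^2(1+\sigma y^2)^{-2}dy\le\frac13\Phi^{-2}$. Thus $0\le\Phi_\sigma\le1/3$, and $\Phi(0)=1$. Since $T'=\Phi-2\Phi_\sigma\cdot(C/\xi+\sigma)$, we obtain
\begin{equation}\label{Tb}
0\le T-\xi\le\frac1{3\xi},\qquad 0<T'\le1+\frac\sigma3+\frac{2|C|}{3\xi}\le1+\frac2{3\xi}.
\end{equation}
As $C$ decreases with $t$, the assertion on $\varrho$ follows from \eqref{g1}.

\emph{The ratio $g_2/g_1$.} Choose $c$ so that the cubic $f_2-cf_1$ vanishes at $u=1$. It also vanishes at $u=0$ and has mean zero. Therefore
\[
(f_2-cf_1)\,dt=-mk^3s\,(C-C_0)\Big(C+\frac1{2C_0}\Big)\,d\theta .
\]
Hence $g_2-cg_1=\frac12mk^3sA\sin\theta$, where $A=2C_0-1/C_0-C$. By \eqref{g1},
\[
\frac{g_2}{g_1}=c-\frac k2\,\frac{AT}N,\qquad N=2K_0-T=A-J,\qquad J=\frac{q(C_0^2-1)}{C_0(C_0+q)}+T-\xi .
\]
From \eqref{Tb}, we have
\[
0\le J\le\tau,\qquad \xi J\le\tfrac43+\tau,\qquad \xi J'\le\tfrac23,\qquad \max\{T',T/\xi\}\le1+\tfrac\tau2 .
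\]
Also $A\ge\frac52+6\tau/(1-2\tau)$, so $0<1/N\le\frac25(1-2\tau)$. It follows that
\begin{align*}
\Big(\frac{AT}N\Big)'&=T'\Big(1+\frac JN\Big)+\frac{T(J+AJ')}{N^2}\\
&\le\Big(1+\frac\tau2\Big)\left[1+\frac\tau N+\frac1N\Big(\frac23+\frac{4+5\tau}{3N}\Big)\right]\\
&\le1+\frac{9\tau}{10}+\frac{12}{25}\Big(1-\frac{3\tau}2\Big)\ \le\ \frac{3+\tau}2 .
\end{align*}
Thus $(g_2/g_1)'\ge-k(3+\tau)/4$.

\emph{The function $\Psi$.} Define $S_*$ by $u_*=S_*/(a+S_*)$, and let $x_*=1-S_*$. Then
\[
(a+S_*)\frac{f_1}\gamma=\frac{x_*}{x_r}+x_r-1-x_*,\qquad x_r'=\frac{s^2}{4(\alpha+C)^2}.
\]
Together with \eqref{kepler} and the preceding bound, this gives $(a+S_*)\Psi'\ge\Theta(w^{-2})$, where
\[
\Theta(y)=\frac{s^2}4\left[\frac{x_*y}{(1+a)^2}-\frac y{(1+(\alpha-b)\sqrt y)^2}\right]-\frac{3+\tau}4\,k(a+S_*).
\]
The function $\Theta$ is convex on $[0,\infty)$, and $\Theta(0)<0$. We show below that $\Theta(b^{-2})>0$. The tangent at $b^{-2}$ then has positive slope, which we write as $K_1b^2(a+S_*)$. By convexity, $\Psi'>K_1(b^2/w^2-1)=-K_1F'$. This is the second assertion of the lemma.

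At $w=b$ we have $C=0$ and $x_r=(2+\tau)/4$. So $\Theta(b^{-2})>0$ is equivalent to
\begin{equation}\label{last}
\frac{16x_*}{(2+\tau)^2}-1>\frac{3+\tau}4\cdot\frac{(1-2\tau)\,4\tau(a+S_*)}{(1-\tau^2)^2}.
\end{equation}
By \eqref{ustar}, $4x_*=2+q-sq/C_0$. The bounds $q\ge\tau/2$, $sq\le1/2$ and $1/C_0\le1/2-3\tau/4$ give $4x_*\ge\frac78(2+\tau)$. Hence the left side of \eqref{last} is at least
\[
\frac{3-2\tau}{4+2\tau}\ge\frac34-\frac{7\tau}8 .
\]
The same bound on $x_*$ gives
\[
4\tau(a+S_*)=1+2\tau-4\tau x_*\le1+\frac\tau4-\frac{7\tau^2}8\le\Big(1+\frac\tau2\Big)(1-\tau^2).
\]
Since $(1-2\tau)(1+\tau/2)\le(1-3\tau/2)(1-\tau^2)$, the right side of \eqref{last} is at most
\[
\frac{3+\tau}4\Big(1-\frac{3\tau}2\Big)=\frac34-\frac{7\tau}8-\frac{3\tau^2}8 .
\]
This proves \eqref{last} and the lemma. \qed

\end{document}
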